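# LIMIT SETS AND CONVERGENCE OF ADAPTIVE ALGORITHMS WITH ARBITRARY BOUNDED DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ljung's theorem derives convergence with probability one from asymptotic stability of a differential equation. This report gives the exact condition for the class of processes whose gains have infinite sum and whose increments have summable conditional second moments. The drift is bounded, but may be discontinuous or set-valued. All such processes converge to a given closed set, on the event that they stay in a given compact set, if and only if a semiconcave Lyapunov function exists. The possible limit sets of bounded processes are also determined. If the drift has two bounded continuous derivatives, all these limit sets occur already with bounded noise and predictable gains, and also with deterministic gains and noise bounded in mean square. Examples show convergence where chain recurrence, differential inclusions and smooth Lyapunov functions cannot establish it.

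## TABLE OF CONTENTS

1. Adaptive algorithms
2. A general description of the algorithms
3. Theorems on convergence
4. Connection with the differential equation
5. Applications
6. References

## 1. ADAPTIVE ALGORITHMS

An adaptive algorithm corrects an estimate $x_k\in\mathbb R^d$ by small random steps. Often little is known about a step except its expected direction and a bound on its size. One would like to decide from this information whether the estimates converge.

Ljung [12, Theorem 3.1] considered processes in a bounded region with

$$E(x_{k+1}-x_k\mid x_0,\dots,x_k)=\alpha_kh(x_k),\qquad |x_{k+1}-x_k|\le M\alpha_k, \tag{1.1}$$

where the gains $\alpha_k$ decrease, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. He proved that $x_k\to x^o$ almost surely (a.s.) if $x^o$ is asymptotically stable for $\dot x=h(x)$ and attracts the closure of the region. In his section 3.3 he allowed several directions at each point and raised the question of necessity.

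Later work has followed two main lines. The first continues with the differential equation [13]. Its central result is Benaïm's theorem that limit sets are internally chain transitive [1], [2]. Discontinuous and set-valued drifts are treated through convex differential inclusions [4], [6], [16]. Benaïm's theorem is sharp for general vanishing perturbations [3], but it does not use all the information in (1.1). The second line applies the supermartingale theorem of [18] to a smooth Lyapunov function, see [5], [19]. Noise with fewer moments is studied in [15].

Here we keep from the bound in (1.1) only the summability of the second moments, a condition that goes back to [9]. For this class, and for any bounded drift, we obtain:

- a necessary and sufficient condition for convergence within a compact region (Theorem 3.1);
- an exact description of the limit sets of bounded processes (Theorem 3.2).

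Within this class the results are strictly stronger than both chain recurrence and smooth Lyapunov theory, even for $C^\infty$ drift. They say nothing about the larger perturbations that [2] and [15] also cover.

The sufficiency proof is the usual supermartingale argument. The main new content is necessity and the construction of processes with a prescribed limit set. Several ideas are borrowed. Nonsmooth and semiconcave Lyapunov functions come from the theory of discontinuous feedback [7], [17]. Value functions and bold play come from gambling theory [8]. The closest deterministic analogue known to me is the duality between Lipschitz Lyapunov functions and strong chain recurrence [10].

Necessity always refers to a class of processes, so a particular noise may give convergence although the condition fails. It is proved with decreasing deterministic gains and, separately, for smooth drift with the bound in (1.1). It is not proved with both restrictions imposed at once.

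Chapter 2 contains the definitions and chapter 3 the two main theorems. Chapter 4 treats regular drift, including the necessity of asymptotic stability. Chapter 5 gives three examples.

## 2. A GENERAL DESCRIPTION OF THE ALGORITHMS

For each $x\in\mathbb R^d$ let $F(x)$ be a nonempty set of vectors of length at most $B$. No continuity, convexity or measurability is assumed. The case (1.1) is $F(x)=\{h(x)\}$. Since we study bounded regions, a locally bounded drift can be cut off far away.

**Definition 1.** A process $(x_k)$ adapted to $\sigma$-algebras $\mathcal G_k$ is an *$F$-process* if

$$E(x_{k+1}-x_k\mid\mathcal G_k)=\alpha_kv_k,\qquad q_k:=E(|x_{k+1}-x_k|^2\mid\mathcal G_k)<\infty, \tag{2.1}$$

where $\alpha_k>0$ and $v_k\in F(x_k)$ are $\mathcal G_k$-measurable (predictable). It is *admissible* if $\sum\alpha_k=\infty$ and $\sum q_k<\infty$ a.s.

Ljung's processes are admissible, since $q_k\le M^2\alpha_k^2$.

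**Definition 2.** $\mathcal V$ is the class of bounded functions $V:\mathbb R^d\to[0,\infty)$ that are *semiconcave*, meaning that $V(x)-C|x|^2$ is concave for some $C\ge0$.

Such a function is locally Lipschitz. Its one-sided directional derivative $V'(x;y)$ exists, is concave and positively homogeneous in $y$, and satisfies

$$V(x+y)\le V(x)+V'(x;y)+C|y|^2. \tag{2.2}$$

Since $V$ is bounded, (2.2) with $|y|=1$ bounds its gradient, so $V$ is globally Lipschitz. We write

$$\dot V(x)=\sup_{v\in F(x)}V'(x;v).$$

A function that is semiconcave only near a compact set can be brought into $\mathcal V$ by adding a constant and multiplying by a smooth cutoff. This applies to $C^2$ functions and to minima of finitely many of them.

**Definition 3.** A nonempty compact set $L$ is *balanced* if, for every open $U\supset L$ and every $V\in\mathcal V$ with $\dot V\le0$ on $U$, the function $V$ is constant on $L$ and $\sup_U\dot V=0$.

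## 3. THEOREMS ON CONVERGENCE

### 3.1. Heuristic approach

Think of the noise as chosen by an opponent. He may make any bet with mean zero, but pays its variance. He is rewarded for the time that the estimate spends away from the target.

If his best net return is bounded, it is a Lyapunov function, and his freedom to bet makes it semiconcave. If it is unbounded at every price of variance, he ought to be able to prevent convergence. The difficulty is to pass from large expected rewards, in separate finite games, to one process that collects infinite reward at finite cost.

### 3.2. Convergence to a given set

**THEOREM 3.1**

Let $F$ be as in chapter 2, let $K$ be compact, and let $A$ be closed and nonempty. Let $f_\varepsilon$ be the indicator of $\{x:\operatorname{dist}(x,A)\ge\varepsilon\}$. The following are equivalent.

(i) For every admissible process, $\operatorname{dist}(x_k,A)\to0$ a.s. on the event that $x_k\in K$ for all $k$.

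(ii) The same holds for every admissible process with deterministic nonincreasing gains such that $\sum\alpha_k^2<\infty$.

(iii) There is $V\in\mathcal V$ such that, for every $\varepsilon>0$ and some $\delta_\varepsilon>0$,

$$\dot V\le-\delta_\varepsilon f_\varepsilon\quad\text{on }K.$$

(iv) For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that

$$E\sum_{k<\tau}\alpha_kf_\varepsilon(x_k)\le C_\varepsilon\Big(1+E\sum_{k<\tau}q_k\Big)$$

for every $F$-process and every stopping time $\tau$ with $x_k\in K$ for $k<\tau$.

If these conditions fail, then for every $\eta>0$ some process as in (ii) stays in $K$ and fails to converge to $A$ with probability at least $1-\eta$.

**PROOF**

(iii) ⇒ (iv). By (2.2) and Jensen's inequality for the concave function $V'(x_k;\cdot)$,

$$E(V(x_{k+1})\mid\mathcal G_k)\le V(x_k)+\alpha_kV'(x_k;v_k)+Cq_k. \tag{3.1}$$

We may assume $E\sum_{k<\tau}q_k<\infty$. Sum (3.1) over $k<\min(\tau,n)$, take expectations and let $n\to\infty$. This gives

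$$\delta_\varepsilon E\sum_{k<\tau}\alpha_kf_\varepsilon(x_k)\le\sup V+C\,E\sum_{k<\tau}q_k.$$

(iv) ⇒ (i). Apply (iv) to the first $k$ for which $x_k\notin K$ or $q_0+\dots+q_k>m$, for $m=1,2,\dots$. It follows that $\sum\alpha_kf_\varepsilon(x_k)<\infty$ a.s. on the event that the process stays in $K$. On that event $f_\varepsilon(x_k)=0$ infinitely often.

The local martingale $N_k=x_k-x_0-\sum_{i<k}\alpha_iv_i$ converges a.s., because $\sum q_k<\infty$. Also $|\alpha_kv_k|\le\sqrt{q_k}$.

For large $k$ with $f_\varepsilon(x_k)=1$, let $j<k$ be the last index with $f_\varepsilon(x_j)=0$. Then $j\to\infty$ as $k\to\infty$, and

$$|x_k-x_j|\le|N_k-N_j|+\sqrt{q_j}+B\sum_{i>j}\alpha_if_\varepsilon(x_i)\to0.$$

Hence $\limsup\operatorname{dist}(x_k,A)\le\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives (i).

Clearly (i) implies (ii). The implication (ii) ⇒ (iii) and the last assertion are proved in the next section.

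### 3.3. Necessity

A *plan* from $y$ is a finite rooted tree whose nodes carry positions in $\mathbb R^d$, with $y$ at the root. At each nonterminal node one of two moves is made.

- A *fair move* chooses among finitely many children at random, and the expected displacement is zero. It is allowed everywhere.
- A *drift move* goes from $x$ to $x+av$, where $v\in F(x)$ and $0<a\le1$. We call $a$ its duration. It is allowed only for $x\in K$.

The *cost* $c$ of a plan is the expected sum of the squared lengths of its moves. Given $f:K\to\{0,1\}$, the *reward* $R$ is the sum of $af(x)$ over the drift moves made.

One fair move will be used repeatedly. Let $|y'-y|=\delta>0$. The *hop* from $y$ to $y'$ goes to $y'$ with probability $1/(1+\delta)$, and otherwise to $y-(y'-y)/\delta$. It is fair, costs exactly $\delta$, and fails with probability at most $\delta$.

**LEMMA 1**

Let $G$ be the reward $R$, or the indicator of $\{R\ge n\}$, or the indicator that the plan ends in a given set. Put

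$$W(y)=\sup\{EG-Cc:\ \text{plans from }y\},$$

where $C>0$. If $W$ is bounded, then $W\in\mathcal V$ and $\dot W\le0$ on $K$. If moreover $G=R$, then $\dot W\le-f$ on $K$.

**PROOF**

The plan with no moves shows that $W\ge0$. Let $y=\sum\lambda_iy_i$ be a convex combination. Make the corresponding fair move and continue with nearly optimal plans. This gives

$$W(y)\ge\sum\lambda_iW(y_i)-C\sum\lambda_i|y_i-y|^2=\sum\lambda_i\big(W(y_i)-C|y_i|^2\big)+C|y|^2.$$

Thus $W-C|\cdot|^2$ is concave.

Starting with a drift move gives $W(x)\ge W(x+av)-Ca^2|v|^2$ for $x\in K$ and $v\in F(x)$. If $G=R$, the term $af(x)$ may be added on the right. Divide by $a$ and let $a\to0$. Q.E.D.

**LEMMA 2**

For every $f:K\to\{0,1\}$ at least one of the following holds.

(A) There is $V\in\mathcal V$ with $\dot V\le-f$ on $K$.

(B) There is a nonempty compact $Z\subset K$ with this property: for all $y\in Z$ and $\eta>0$, some plan from $y$ costs at most $\eta$ and, with probability at least $1-\eta$, ends in $Z$ with $R\ge1$.

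**PROOF**

For $n\ge1$ put

$$u_n(y)=\sup\{P(R\ge n)-nc:\ \text{plans from }y\}.$$

Then $0\le u_{n+1}\le u_n\le1$, and $u_n$ is continuous by Lemma 1.

To earn a reward, a plan from $y\notin K$ must reach $K$ by fair moves. By Chebyshev's inequality for the stopped martingale, this has probability at most $c/\operatorname{dist}(y,K)^2$. Hence

$$u_n(y)=0\quad\text{if }\operatorname{dist}(y,K)^2\ge1/n. \tag{3.2}$$

In particular $u_n$ attains its maximum.

*Case 1: $\theta=\max u_n<1$ for some $n$.* Take any plan. For $i\ge0$ let $\tau_i$ be the first node at which the accumulated reward is at least $i(n+1)$. Let $p_i$ be the probability that $\tau_i$ is reached. Let $c_i$ be the expected cost paid from $\tau_i$ until $\tau_{i+1}$ or the end of the plan.

A move earns at most 1, so passing from $\tau_i$ to $\tau_{i+1}$ requires a further reward of at least $n$. The part of the tree between these nodes is itself a plan. Therefore

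$$p_{i+1}\le\theta p_i+nc_i.$$

Since $p_0=1$ and $\sum c_i\le c$, summation gives

$$ER\le(n+1)\sum_ip_i\le\frac{(n+1)(1+nc)}{1-\theta}.$$

So the function $W$ of Lemma 1, with $G=R$ and $C=n(n+1)/(1-\theta)$, is bounded. This proves (A).

*Case 2: $\max u_n=1$ for every $n$.* The sets $\{u_n=1\}$ are nonempty, compact and decreasing. Their intersection $Z$ is nonempty, and $Z\subset K$ by (3.2).

Fix $y\in Z$ and $\delta>0$. By compactness there is $n$ such that $\{u_n=1\}$ lies in the open $\delta$-neighbourhood of $Z$. Outside this neighbourhood $u_n\le\theta$ for some $\theta<1$.

Let $\gamma>0$. Since $u_{n+2}(y)=1$, some plan from $y$ satisfies

$$P(R\ge n+2)-(n+2)c\ge1-\gamma.$$

Its cost is at most $\gamma$. Let $\tau$ be the first node with accumulated reward at least 1, and let $z$ be its position. The accumulated reward at $\tau$ is less than 2. Applying the definition of $u_n$ to the rest of the plan, we get

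$$1-\gamma\le E\big[u_n(z);\ \tau\text{ is reached}\big].$$

Thus, except with probability at most $\gamma/(1-\theta)$, the node $\tau$ is reached and $\operatorname{dist}(z,Z)<\delta$.

Cut the plan at $\tau$. When $\operatorname{dist}(z,Z)<\delta$, add a hop to a nearest point of $Z$. The new plan costs at most $\gamma+\delta$. It ends in $Z$ with $R\ge1$, except with probability at most $\gamma/(1-\theta)+\delta$. Choosing first $\delta$ and then $\gamma$ small proves (B). Q.E.D.

A *staged plan with tolerance $\eta\in(0,1)$* is built from plans, called stages $1,2,\dots$, whose terminal nodes are marked as successes or failures. A failure ends the run. At each success node the next stage begins, and it may depend on that node. Every stage with number $n$ has cost and failure probability at most $\eta2^{-n}$.

**LEMMA 3**

Consider a staged plan with tolerance $\eta$ in which the drift moves of every successful stage have total duration at least 1. Then there is an admissible process, with deterministic nonincreasing gains $\alpha_k\le1/(k+1)$, such that the following has probability at least $1-2\eta$: all stages succeed, and $(x_k)$ runs, with repetitions, through exactly the starting points of the drift moves.

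**PROOF**

The first $n$ stages contain finitely many nodes. Let $a_n^*>0$ be the smallest duration occurring in them. Put $b=\log(1/\eta)$ and $t_k=\sum_{i<k}\alpha_i$, and define recursively

$$n(k)=\lfloor2t_k+b\rfloor+1,\qquad\alpha_k=\min\{1/(k+1),\,a^*_{n(k)}\}.$$

The gains are nonincreasing. If $t_k$ were bounded, then $\alpha_k=1/(k+1)$ for large $k$, which is impossible. Hence $\sum\alpha_k=\infty$.

Draw a run of the staged plan and reveal it gradually. Let $x_0$ be the position at its first drift node or failure node. Suppose that at time $k$ we stand at a drift node with data $(a,v)$, and that $\alpha_k\le a$. Toss a fresh coin with probability $\alpha_k/a$ of heads.

- On tails, stay at the node.
- On heads, execute the drift move and the following fair moves, up to the next drift node or failure node.

The number of these fair moves is bounded, because each successful stage contains a drift move. The expected increment is therefore $(\alpha_k/a)av=\alpha_kv$. By orthogonality, $q_k$ is the conditional expectation of the sum of squared lengths of the moves executed at time $k$.

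At a failure node, or if $\alpha_k>a$, abandon the plan. From then on put $x_{k+1}=x_k+\alpha_kv(x_k)$ for a fixed selection $v(x)\in F(x)$. Only finitely many histories are possible at each time, so all variables are measurable. Since

$$E\sum q_k\le\eta+B^2\sum\alpha_k^2,$$

the process is admissible.

Let $s_k$ be the total duration of the drift moves executed before time $k$. Since $(\alpha_k/a)(e^a-1)\le2\alpha_k$, the process $\exp(s_k-2t_k)$ is a supermartingale. By the maximal inequality, with probability at least $1-\eta$ we have $s_k<2t_k+b$ for all $k$.

On this event the current stage has number at most $\lfloor s_k\rfloor+1\le n(k)$, so the case $\alpha_k>a$ never occurs. A failure node occurs with probability at most $\eta$. Finally, $\sum\alpha_k=\infty$ implies that a.s. the process does not wait forever at a node. Q.E.D.

**END OF THE PROOF OF THEOREM 3.1**

Apply Lemma 2 to $f=f_{1/m}$ for $m=1,2,\dots$.

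Suppose that (A) holds for every $m$, with functions $V_m$ and semiconcavity constants $C_m$. Choose $\lambda_m>0$ with $\sum\lambda_m(\sup V_m+C_m)<\infty$. Then $V=\sum\lambda_mV_m$ belongs to $\mathcal V$. By (2.2), for $x\in K$, $v\in F(x)$ and every $m$,

$$V(x+av)-V(x)\le-a\lambda_mf_{1/m}(x)+a^2B^2\sum_j\lambda_jC_j.$$

This gives (iii).

So if (iii) fails, (B) holds for some $m$. Concatenate the plans of (B) into a staged plan with tolerance $\eta/2$, where success means ending in $Z$ with $R\ge1$. Every successful stage contains a drift move from a point where $f_{1/m}=1$. With probability at least $1-\eta$, the process of Lemma 3 stays in $K$ and has $\operatorname{dist}(x_k,A)\ge1/m$ infinitely often. Hence (ii) fails. Q.E.D.

**Remark.** The qualitative property (ii) forces a finite-time estimate, even for a constant gain $\alpha$. Suppose an $F$-process stays in $K$ and $q_k\le M^2\alpha^2$. By (iv), the expected fraction of its first $n$ steps spent at distance at least $\varepsilon$ from $A$ is at most $C_\varepsilon\big(1/(n\alpha)+M^2\alpha\big)$.

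### 3.4. The possible limit sets

The limit set of $(x_k)$ is the set of its accumulation points.

**THEOREM 3.2**

Let $F$ be as in chapter 2.

(a) For every admissible process, the limit set is balanced a.s. on the event $\sup_k|x_k|<\infty$.

(b) Let $L$ be balanced and $\eta>0$. Then some admissible process, with deterministic nonincreasing square summable gains, has limit set exactly $L$ with probability at least $1-\eta$.

**PROOF**

(a) We use the following theorem from [18]. If $Y_k,b_k,c_k\ge0$ are adapted, $E(Y_{k+1}\mid\mathcal G_k)\le Y_k-b_k+c_k$ and $\sum c_k<\infty$ a.s., then a.s. $Y_k$ converges and $\sum b_k<\infty$.

Let $U$ be a finite union of open balls with rational centres and radii. Let $D$ be the event that $x_k\in U$ for all $k\ge m$. Take $V\in\mathcal V$ with $\dot V\le0$ on $U$. Apply the quoted theorem to (3.1), stopped at the first exit from $U$ at or after time $m$. It shows that, a.s. on $D$,

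$$V(x_k)\text{ converges}\quad\text{and}\quad\sum_k\alpha_k|V'(x_k;v_k)|<\infty.$$

In particular $P(D)=0$ if some such $V$ has $\sup_U\dot V<0$.

These functions $V$ form a subset of the separable space $C(\bar U)$. So, outside one null set, $V(x_k)$ converges on $D$ for all of them simultaneously.

There are countably many pairs $(U,m)$. Every neighbourhood of the limit set of a bounded path contains such a $U$ in which the path eventually stays. Both requirements of Definition 3 follow.

(b) Put $K_n=\{x:\operatorname{dist}(x,L)\le1/n\}$, and allow drift moves in $K_n$. We claim that two tasks can be performed with arbitrarily small cost and failure probability.

*Travelling from $p\in L$ to $z\in L$.* Apply Lemma 1 with $C=1$ and with $G$ the indicator of ending at $z$. Then $\dot W\le0$ on $K_n$ and $W(z)=1$. Since $L$ is balanced, $W(p)=1$. This is the claim.

*Spending duration at least 1 and returning to $L$.* For $m\ge n$ apply Lemma 2 to $K_m$ and $f\equiv1$. Alternative (A) contradicts Definition 3, so (B) gives a set $Z\subset K_m$. Travel to a point of $L$ within $1/m$ of $Z$, hop to $Z$, use the plan of (B), and hop back to $L$. Each hop has cost and failure probability at most $1/m$. Take $m$ large.

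Now form a staged plan with tolerance $\eta/2$, starting in $L$. Stage $n$ travels through a finite $1/n$-net of $L$ and then performs the second task. Apply Lemma 3, and consider the event described there.

The drift moves of stage $n$ start in $K_n$, so the limit set is contained in $L$. The partial sums of the fair increments form an $L^2$-bounded martingale and converge a.s. Hence the distance from a visited net point to the start of the next drift move tends to zero. So every point of $L$ is an accumulation point of $(x_k)$. Q.E.D.

**Corollary.** Every admissible process converges to a possibly random point, a.s. on the event that it is bounded, if and only if every balanced set is a single point.

## 4. CONNECTION WITH THE DIFFERENTIAL EQUATION

In this chapter $F(x)=\{h(x)\}$, where $h$ is bounded and Lipschitz. Let $\varphi_t$ be the flow of $\dot x=h(x)$.

We recall [2, Proposition 4.1 and Theorem 5.7]. Suppose that $(x_k)$ is bounded, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $\sum(x_{k+1}-x_k-\alpha_kh(x_k))$ converges. Then the limit set $L$ is internally chain transitive. In particular $\varphi_t(L)=L$ for all $t$. Together with Theorem 3.2(b), this shows that *every balanced set is internally chain transitive and invariant*. The converse is false, as chapter 5 shows.

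The process of Lemma 3 makes occasional jumps that may be much larger than the gain. For smooth drift we now obtain the same limit sets under standard noise bounds. Assume that

$$h\in C^2,\quad\text{with bounded derivatives of orders }0,1,2. \tag{4.1}$$

The first and second derivatives of $\varphi_t$ are then bounded uniformly for $0\le t\le1$. Below, $C$ denotes constants depending only on $h$ and $d$.

**LEMMA 4**

Assume (4.1). Consider a fair move from $x$ to $Y$ with cost $c$. Let $\gamma>0$ and $w=c+\gamma$. Jointly with this move one can construct finitely many steps from $x$, satisfying (2.1) and $|x_{k+1}-x_k|\le C\alpha_k$. They consist of a first phase, which may be abandoned, and a second phase. With $t_k=\sum_{i<k}\alpha_i$:

(a) $E\sum\alpha_k^2\le Cw$.

(b) For $0<r\le1$, the probability that the first phase is abandoned or has total gain greater than $r$ is at most $Cw/r^2$.

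(c) If the first phase is not abandoned, it reveals the outcome of the fair move. From its end onwards $|x_k-\varphi_{t_k}(Y)|\le\gamma$. The gains of the two phases sum to 1.

**PROOF**

The probability vectors on the outcomes that have mean position $x$ form a polytope. Its vertices have at most $d+1$ nonzero entries. We may first draw a vertex at random, and the bounds (a) and (b) can be averaged. So assume that there are at most $d+1$ outcomes $y_i$, with probability vector $\lambda^0$.

Put $\kappa=1/(d+1)$ and $\rho=1-\kappa$. Let $i_j$ index a largest entry of $\lambda^j$. Define the probability vector $\lambda^{j+1}$ by

$$\lambda^j=\kappa\,\delta_{i_j}+\rho\,\lambda^{j+1}.$$

Let $m_j$ be the mean position under $\lambda^j$. Then $m_0=x$ and $m_j=\kappa y_{i_j}+\rho m_{j+1}$.

Toss coins numbered $0,1,\dots$ with probability $\kappa$ of heads, and let $N$ be the number of the first head. Then $P(N\ge j)=\rho^j$ and $i_N$ has law $\lambda^0$. We take $Y=y_{i_N}$. Orthogonality of martingale increments gives $\kappa\sum\rho^j|y_{i_j}-m_j|^2\le c$. With $\sigma_j=|y_{i_j}-m_j|+\sqrt\gamma$ we therefore have

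$$\sum_j\rho^j\sigma_j^2\le Cw. \tag{4.2}$$

*First phase.* Start from $x_0=x$. As long as only tails have occurred, put

$$e_j=|x_j-\varphi_{t_j}(m_j)|,\qquad\alpha_j=\sigma_j+e_j.$$

If $t_{j+1}>1$, abandon without making the step. Otherwise toss coin $j$. On heads, move to $\varphi_{t_{j+1}}(y_{i_j})$ and end the phase. On tails, move to the point $x_{j+1}$ determined by

$$\kappa\,\varphi_{t_{j+1}}(y_{i_j})+\rho\,x_{j+1}=x_j+\alpha_jh(x_j).$$

The expected increment is $\alpha_jh(x_j)$. The increment on heads has length at most $B\alpha_j+C\sigma_j+e_j\le C\alpha_j$. The equation gives a bound of the same form on tails.

Along the branch of tails all these quantities are deterministic. Taylor's formula and $e_j\le\alpha_j$ give

$$|x_j+\alpha_jh(x_j)-\varphi_{t_{j+1}}(m_j)|\le e_j+C\alpha_j^2,$$

$$|\varphi_{t_{j+1}}(m_j)-\kappa\varphi_{t_{j+1}}(y_{i_j})-\rho\varphi_{t_{j+1}}(m_{j+1})|\le C\sigma_j^2.$$

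Consequently $\rho e_{j+1}\le e_j(1+Ce_j)+C\sigma_j^2$. We have $e_0=0$ and $\sum_{i<j}e_i\le t_j$. Multiplying by $\rho^j$, iterating and using (4.2), we obtain

$$\rho^je_j\le Cw\quad\text{as long as }t_j\le1. \tag{4.3}$$

Summing over the indices with $t_{j+1}\le1$ gives

$$\sum\rho^j\alpha_j^2\le2\sum\rho^j\sigma_j^2+Cw\sum e_j\le Cw.$$

This is (a) for the first phase.

Let $J$ be the first index with $t_{J+1}>r$. It is finite, since $\alpha_j\ge\sqrt\gamma$. By (4.2) and (4.3),

$$r<\sum_{j\le J}\alpha_j\le C(w\rho^{-J})^{1/2}+Cw\rho^{-J}.$$

As $r\le1$, this implies $\rho^J\le Cw/r^2$. The event in (b) is $\{N\ge J\}$, so (b) follows.

*Second phase.* The process now lies exactly on the solution $\varphi_t(Y)$. Fill the remaining time up to 1 with noise-free Euler steps. Take them so small that the error and the sum of squared gains are both at most $\gamma$. Q.E.D.

**THEOREM 4.1**

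Assume (4.1). Let $L$ be balanced and $\eta>0$. In each of the following classes there is an admissible process, with $\sum\alpha_k^2<\infty$ a.s., whose limit set is $L$ with probability at least $1-\eta$:

(a) predictable gains and $|x_{k+1}-x_k|\le M\alpha_k$;

(b) deterministic, not necessarily monotone, gains and $E|x_{k+1}-x_k|^2\le M^2\alpha_k^2$.

The constant $M$ depends only on $h$ and $d$.

**PROOF**

*The plan.* Let $K_n$ be as in the proof of Theorem 3.2. Replace drift moves by *flow moves* $x\to\varphi_1(x)$, which are allowed for $x\in K_n$ and cost nothing.

Fix $z\in L$ and put $I_z=\{\varphi_{-s}(z):0\le s\le1\}\subset L$. Let $S(y)$ be the supremum, over such plans from $y$, of the probability of ending in $I_z$ minus the cost. As in Lemma 1, $S\in\mathcal V$. Also $S\le1$, $S=1$ on $I_z$, and $S\circ\varphi_1\le S$ on $K_n$. Define

$$V(x)=\int_0^1S(\varphi_s(x))\,ds.$$

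Since $S$ is Lipschitz and semiconcave, (4.1) gives $V\in\mathcal V$. On $K_n$ we have $\dot V=S\circ\varphi_1-S\le0$. Hence $V$ is constant on $L$, and the constant is $V(\varphi_{-1}(z))=1$. As $S$ is continuous and at most 1, it follows that $S=1$ on $L$.

So from any point of $L$ we can reach $I_z$ with arbitrarily small cost and failure probability. One further flow move then passes through $z$ and ends in $L$. Form a staged plan with small tolerance $\eta'$, where stage $n$ does this for every $z$ in a finite $1/n$-net of $L$.

Divide a run into blocks $i=1,2,\dots$. A block consists of consecutive fair moves, merged into one fair move with end point $Y_i$, followed by a flow move or a failure. Put $\gamma_i=\eta'2^{-i}$. In both constructions the process starts block $i$ within $\gamma_{i-1}$ of the planned position. After any failure it continues with noise-free steps.

*Class (a).* Prefix the fair move of block $i$ by a hop from the actual to the planned position. Apply Lemma 4 to the combined move, with $\gamma=\gamma_i$. A failed hop or an abandoned phase counts as a failure, after which we use the gains $1/(k+1)$.

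The parameters $w_i$ of the blocks satisfy $\sum Ew_i\le4\eta'$. By Lemma 4 the total failure probability is at most $C\eta'$, and $\sum\alpha_k^2<\infty$ a.s. Each completed block has total gain 1, so $\sum\alpha_k=\infty$. By Lemma 4(b) and the Borel–Cantelli lemma, the total gain of the first phase of block $i$ tends to zero a.s.

*Class (b).* Let $c_i$ be the unconditional expected cost of block $i$, and put $a_i=(c_i+\gamma_{i-1})^{1/2}$. Then $\sum a_i^2\le3\eta'<1$.

The first step of block $i$, from the actual position $x$, has gain $a_i$. Its noise consists of a hop from $x+a_ih(x)$ to the conditional mean of $\varphi_{a_i}(Y_i)$, followed on success by the fair move to $\varphi_{a_i}(Y_i)$.

Let $c$ be the conditional variance of $Y_i$. By Taylor's formula the hop has length at most $C(a_i^2+\gamma_{i-1}+c)$. The subsequent fair move costs at most $Cc$. Hence the unconditional second moment of the step and the failure probability of the hop are both at most $Ca_i^2$.

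Fill the remaining time $1-a_i$ with noise-free steps. Choose their gains deterministically and so small that the error and the sum of squared gains are at most $\gamma_i$. The same gains are used after a failure. The total failure probability is again at most $C\eta'$.

*The limit set.* Suppose that nothing fails. In either class, the Hausdorff distance between the points visited in block $i$ and the arc $\{\varphi_t(Y_i):0\le t\le1\}$ tends to zero. Since $\operatorname{dist}(Y_i,L)\to0$ and $L$ is invariant, these arcs approach $L$. Every net point lies on an arc of its stage. Thus the limit set is $L$. Choose $\eta'$ with $C\eta'\le\eta$. Q.E.D.

We finally return to the hypothesis of [12, Theorem 3.1].

**THEOREM 4.2**

Let $h$ be bounded and Lipschitz, let $\Omega$ be open, and let $x^o\in\Omega$. Assume that each solution starting in $\Omega$ stays in a compact subset of $\Omega$ for $t\ge0$. Then the conditions of Theorem 3.1 hold with $A=\{x^o\}$ for every compact $K\subset\Omega$ if and only if $x^o$ is asymptotically stable and attracts $\Omega$.

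If they fail and (4.1) holds, then each class in Theorem 4.1 contains processes whose limit set is, with probability arbitrarily close to 1, a compact subset of $\Omega$ different from $\{x^o\}$.

**PROOF**

Suppose that $x^o$ is asymptotically stable and attracts $\Omega$. By [11] there is a smooth function $V$ on the domain of attraction with $\nabla V\cdot h<0$ except at $x^o$. After a cutoff this gives (iii).

Conversely, assume (iii) for every compact $K\subset\Omega$. Along a solution in $K$, the bounded function $V$ is nonincreasing, and it decreases at rate at least $\delta_\varepsilon$ outside the $\varepsilon$-ball around $x^o$. So the total time spent outside that ball is finite. The speed is bounded. Therefore a solution that stays in $K$ as $t\to\infty$, or as $t\to-\infty$, tends to $x^o$ in that direction. In particular $x^o$ attracts $\Omega$, and $h(x^o)=0$.

Suppose that $x^o$ is not stable. Then there are a closed ball $D\subset\Omega$ centred at $x^o$ and points $y_n\to x^o$ whose solutions first reach $\partial D$ at times $T_n\to\infty$. An accumulation point $y\in\partial D$ of $\varphi_{T_n}(y_n)$ has its backward orbit in $D$.

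The whole orbit of $y$ thus lies in a compact $K\subset\Omega$ and tends to $x^o$ in both directions. The corresponding $V$ is then constant along the orbit. This contradicts $\dot V(y)<0$.

For the last assertion, Theorems 3.1 and 3.2(a) give a balanced set $L\subset\Omega$ with $L\ne\{x^o\}$. Apply Theorem 4.1. Q.E.D.

## 5. APPLICATIONS

All examples are in the plane. The fields are understood to be cut off outside the region considered.

**Example 1. A switched algorithm with an unstable inclusion**

Write $x=(\xi,\zeta)$. Let $\sigma=\pm1$ be the sign of $\xi\zeta$, with either value allowed on the axes. Put

$$h(x)=\Big(\tfrac12\xi-2\sigma\zeta,\ \ 2\sigma\xi-\tfrac32\zeta\Big).$$

For $Q_\sigma=\xi^2+\zeta^2-\sigma\xi\zeta$, direct calculation gives $\nabla Q_\sigma\cdot h=-Q_\sigma$. As in the switching rule of [14], consider

$$V=\min(Q_1,Q_{-1})=\xi^2+\zeta^2-|\xi\zeta|\ge\tfrac12|x|^2.$$

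This function is semiconcave. Since $V\le Q_\sigma$ with equality at the current point, $\dot V\le-V$. By Theorem 3.1, every admissible process converges to the origin a.s. on the event that it is bounded.

On the $\xi$-axis, however, the average of the two fields is $(\xi/2,0)$. So $(\xi_0e^{t/2},0)$ solves both the Filippov and the Krasovskii inclusion, and the origin is unstable for both.

Nor is there a $C^1$ function $W$ on the disc $|x|\le2$ with $\nabla W\cdot h<0$ off the axes. If there were, taking limits from both sides of each axis and averaging would give

$$\xi\,\partial_\xi W(\xi,0)\le0,\qquad\zeta\,\partial_\zeta W(0,\zeta)\ge0.$$

Hence $W(1,0)\le W(0,0)\le W(0,\zeta)$ for $0<\zeta\le2$. The linear field with $\sigma=1$ is a stable focus. Its solution from $(1,0)$ crosses the first quadrant inside the disc and reaches a point $(0,\zeta_1)$ with $\zeta_1>0$. Along this arc $W$ decreases strictly, which is a contradiction.

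**Example 2. A smooth drift**

With $h$ as above, let

$$\tilde h(x)=e^{-1/|\xi\zeta|}\,h(x),$$

extended by zero on the axes. This field is $C^\infty$, and its equilibria are the points of the axes. The same $V$ satisfies $\dot V\le-e^{-1/|\xi\zeta|}V$.

By Theorems 3.1 and 3.2(a), the limit set of a bounded admissible process lies a.s. on the axes and in one level set of $V$. It therefore has at most four points. It is connected, because the increments tend to zero. So the process converges to a single equilibrium.

Chain recurrence does not even give convergence to the set of equilibria here. The arc from $(1,0)$ to $(0,\zeta_1)$, together with the two segments of equilibria joining its ends to the origin, is internally chain transitive. By Example 1, no $C^1$ function has negative derivative along $\tilde h$ everywhere off the axes in the disc. Thus $\mathcal V$ cannot be replaced by $C^1$ functions in Theorem 3.1, even for $C^\infty$ drift.

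**Example 3. Circulation through equilibria**

Near the unit circle $\Gamma$ consider, in polar coordinates,

$$\dot r=1-r,\qquad\dot\theta=g(\theta).$$

Here $g\ge0$ is smooth and periodic, is not identically zero, and has a nonempty zero set $Z$. The circle is always internally chain transitive. We show that *it is balanced if and only if $Z$ contains no interval*.

If $Z$ contains an interval, choose a smooth periodic $V(\theta)$ with negative derivative outside that interval. Then $\dot V\le0$ near $\Gamma$, and $V$ is not constant on $\Gamma$.

Suppose that $Z$ contains no interval, and let $V\in\mathcal V$ have $\dot V\le0$ near $\Gamma$. Its restriction to $\Gamma$ is semiconcave in $\theta$. The right derivative of this restriction is continuous outside a countable set and is nonpositive on the dense set $\{g>0\}$. It is therefore nonpositive almost everywhere. By periodicity $V$ is constant on $\Gamma$, and so $\dot V=0$ there. Hence $\Gamma$ is balanced.

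In particular, let $Z$ be a Cantor set of positive measure $|Z|$. By Theorem 4.1, bounded noise with predictable square summable gains can keep the estimates from settling, with the whole circle as limit set. Yet the periodic Lipschitz function with

$$\frac{dV}{d\theta}=\frac{1_Z}{|Z|}-\frac1{2\pi}$$

has $\dot V=-g/(2\pi)$. It satisfies the inequalities of (iii) on an annulus, with $A$ the part of the annulus where $\theta\in Z$. Thus semiconcavity cannot be weakened to Lipschitz continuity in Theorem 3.1.
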